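\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hh}{\widehat{H}}

\begin{document}

\begin{center}
{\LARGE\bf Escaping saddle points of smooth-minus-convex\\[4pt]
functions takes $d^{1/3}$ iterations}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of escaping saddle points of a function $f=g-h$ on
$\R^d$, where $g$ is smooth and $h$ is an arbitrary convex function.
First-order critical points of such functions can be found at a rate
that depends on neither $h$ nor $d$. We show that second-order
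guarantees can also be made independent of $h$, but only at a price of
$d^{1/3}$. We give a subgradient method with learned Gaussian
perturbations that reaches a second-order stationary point in
$\widetilde O(d^{1/3})$ iterations, each of which evaluates polynomially
many subgradients in parallel. Conversely, every randomized method with
polynomially many queries per iteration needs
$\widetilde\Omega(d^{1/3})$ iterations. This is so at constant accuracy,
even when $g$ is quadratic, $h$ is infinitely differentiable, and
derivatives of all orders are available. The nearly dimension-free
theory of saddle points for smooth problems therefore does not extend to
this class.
\end{abstract}

\section{Introduction}

Many objectives in statistics and machine learning are the difference of
a smooth function $g$ and a convex function $h$. Clustering criteria,
trimmed regression losses, and more generally all pointwise minima of
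uniformly smooth functions have this form. Khamaru and
Wainwright~\cite{KW} showed that for first-order purposes the function
$h$ is free. If $g$ is $M$-smooth and the initial optimality gap is
$\Delta$, then the subgradient method finds a subgradient of norm at most
$\eps$ in $O(M\Delta/\eps^2)$ steps, however irregular $h$ may be.
Extending the work of Lee et al.~\cite{Lee}, they also proved that the
method almost surely avoids strict saddle points when $g$ and $h$ are
twice continuously differentiable. That second result is asymptotic, and
it excludes non-differentiable $h$. It leaves open whether $h$ is also
free when saddle points must be escaped in a bounded number of steps.

For smooth problems with a Lipschitz Hessian, the picture is well
understood. Plain gradient descent can be exponentially slow~\cite{Du},
but cubic regularization has a dimension-free iteration count~\cite{NP},
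and perturbed gradient descent loses only powers of $\log d$~\cite{Jin}.
A logarithm is unavoidable for sequential gradient methods, already in
eigenvector problems~\cite{SER}. Davis et al.~\cite{DDD} treat weakly
convex functions whose Moreau envelope is sufficiently regular near its
critical points. When the Hessian is discontinuous, one averages it over
a small ball, in analogy with Goldstein's first-order
notion~\cite{Gold,Zhang}. The work closest to ours is that of Guan and
So~\cite{GS1}, who find such second-order points of smooth functions
using $\widetilde O(d^2/\eps^9+d^3/\eps^7)$ queries for a common
tolerance $\eps$, and of Lei et al.~\cite{Lei}, who give a zeroth-order
method. Guan and So~\cite{GS2} also prove hardness for deterministic
algorithms. The upper bounds just listed assume that the curvature of $f$
is bounded from below or varies continuously. Both properties are lost
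when an arbitrary convex function is subtracted.

In this paper we determine the cost of that loss. We count iterations in
the parallel model of Nemirovski~\cite{Nem}, in which an iteration may
query polynomially many points. This model contains subgradient methods,
mini-batch smoothing methods, and Newton-type methods. We show that no
property of $h$ need enter the complexity, and that the optimal
dependence on the dimension is $d^{1/3}$ up to logarithmic factors. The
same exponent occurs in parallel convex optimization~\cite{Nem,Bub}, but
there it matters only when the accuracy is polynomially small in $d$.
Here it appears at constant accuracy.

Our arguments use several known tools. Gaussian smoothing has been used
to escape saddle points in~\cite{JLGJ,Lei}, and anisotropic smoothing
appears in~\cite{Sta}. Letting an online learner choose the step, with
feedback taken at a random point of that step, is an idea of Cutkosky et
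al.~\cite{CMO}. We apply it to the covariance of the perturbation, with
matrix multiplicative weights~\cite{TRW,AK} as the learner. Our lower
bound uses randomly rotated chains in the manner of~\cite{Nem,Carmon}.
Two further ingredients produce the exponent: a step that turns very
negative curvature into descent \emph{quadratic} in that curvature, and a
convex chain that stays uniformly curved along one fixed hidden
direction.

\subsection*{Overview of our results}
\begin{itemize}
\item Theorem~\ref{ThmUpper} gives a method that finds second-order
stationary points in $\widetilde O(d^{1/3})$ iterations for every convex
$h$, differentiable or not.
\item Theorem~\ref{ThmLower} gives a matching lower bound for all
randomized methods and all local oracles. Corollary~\ref{CorSharp}
records a regime in which the two bounds also match in the optimality
gap and the radius.
\item Corollary~\ref{CorBenign} shows that the same exponent governs
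approximate global minimization under a strict saddle property.
\end{itemize}

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and
the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and
$\Ball(x,\delta)$ for the closed ball. For symmetric matrices,
$\ip{A}{P}=\tr(AP)$. A function is $M$-smooth if its gradient is
$M$-Lipschitz. The letters $c,C$ denote positive universal constants, and
a tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

\section{Problem setup}

We consider unconstrained minimization from a starting point $x^0$ under
the following condition.

\paragraph{Assumption SC:} We have $f=g-h$, where $g:\R^d\to\R$ is
$M$-smooth and $h:\R^d\to\R$ is convex. Moreover $f(x^0)-f^*\le\Delta$,
where $f^*=\inf f$.

\medskip
The subgradients of $f$ are the elements of
$\partial f(x)=\nabla g(x)-\partial h(x)$. A \emph{first-order oracle}
returns $f(x)$ and one subgradient, denoted $\nabla f(x)$. A \emph{local
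oracle} may return any information determined by the germs of $g$ and $h$
at $x$, such as all derivatives that exist there. In one
\emph{iteration}, an algorithm with batch size $B$ chooses at most $B$
points, using earlier answers and its own randomness, and receives the
answers at all of them.

The Hessian of $f$ need not exist pointwise, but its averages do. For a
compactly supported Lipschitz probability density $w$, define the
symmetric matrix
\[
\nabla^2f[w]:=-\int\nabla f(y)\,\nabla w(y)^\top dy .
\]
When $f$ is smooth or twice continuously differentiable, this matrix
equals $\int\nabla^2f(y)\,w(y)\,dy$.

\begin{definition}\label{DefSOSP}
A point $x$ is \emph{$(\eps,\gamma,\delta)$-second-order stationary} if
every subgradient of $f$ at $x$ has norm at most $\eps$, and
$\nabla^2f[w]\succeq-\gamma I$ for some Lipschitz probability density $w$
supported in $\Ball(x,\delta)$.
\end{definition}

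For smooth $f$, this is a Goldstein-type condition of the kind studied
in~\cite{GS1,GS2,Lei}. If the Hessian is $\rho$-Lipschitz on the ball, it
implies the classical condition
$\nabla^2f(x)\succeq-(\gamma+\rho\delta)I$. In general it rules out the
following points.

\begin{definition}\label{DefSaddle}
A point $x$ is a \emph{$(\gamma,\delta)$-strict saddle} if, for some unit
vector $u$, the function $f+\gamma\ip{u}{\cdot}^2$ is concave on every
segment of $\Ball(x,\delta)$ parallel to $u$.
\end{definition}

Indeed, integrating by parts along these segments gives
$u^\top\nabla^2f[w]u\le-2\gamma$ for every admissible $w$.

\section{Main results}

\subsection{A subgradient method with learned perturbations}

Fix $\eps,\delta>0$, $\gamma\in(0,M]$ and a failure probability
$p\in(0,1)$. For sufficiently large universal constants $c_1$ and $c_2$,
set
\begin{gather*}
\ell=\log\Big(\frac{3dM}{\gamma p}\Big(1+\frac{\Delta}{M\delta^2}\Big)\Big),
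\qquad r^2=\frac{\delta^2}{c_1\ell},\qquad
K=\Big\lceil300\,\frac{M^2}{\gamma^2}\,d^{1/3}\log(3d)\Big\rceil,\\
\lambda=Md^{1/3},\qquad \eta=\frac{\gamma}{72M\lambda},\qquad
\tau=\frac{r^2}{K},\qquad a=2\sqrt\tau,\qquad\sigma=a\,d^{-1/3},\\
V=\frac{(\sqrt{M\Delta}+M\delta)\sqrt d}{\sigma},\qquad
B=\Big\lceil\frac{c_2\ell V^2}{\gamma^2}\Big\rceil .
\end{gather*}

\paragraph{Algorithm 1 (subgradient method with learned perturbations).}
Draw $x$ uniformly from $\Ball(x^0,\sqrt{\Delta/(8M)})$, and repeat the
following steps.
\begin{enumerate}
\item While $\|\nabla f(x)\|>\eps$, replace $x$ by
$x-\frac1{2M}\nabla f(x)$.
\item Set $\Sigma_0=\sigma^2I$, $S=0$ and $\nu=0$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Set $P_k=e^{-\eta S}/\tr e^{-\eta S}$. Let $\Hh_k$ be the symmetric
part of the average of $B$ independent copies of
\begin{equation}\label{EqX}
X=\nabla f(x+Y)\,\big((\Sigma_k+s\tau P_k)^{-1}Y\big)^\top,
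\end{equation}
where $s$ is uniform on $[0,1]$ and, given $s$,
$Y\sim N(0,\Sigma_k+s\tau P_k)$.
\item \emph{Regular step.} If $\Hh_k\succeq-\lambda I$, set
$\Sigma_{k+1}=\Sigma_k+\tau P_k$, add $\Hh_k$ to $S$, and add one to
$\nu$.
\item \emph{Kink step.} Otherwise, choose a unit vector $v$ with
$v^\top\Hh_kv<-\lambda$, and set
$\Sigma_{k+1}=\Sigma_k+\tau P_k+(a^2+2a\sigma)vv^\top$.
\end{enumerate}
\item If $\nu\ge1$ and $S\succeq-\frac34\gamma\nu I$, output $x$ and
stop. Otherwise draw $B$ independent points from $N(x,\Sigma_K)$, and
replace $x$ by one with the smallest value of $f$.
\end{enumerate}

The method uses only a first-order oracle, and it does not need to know
the decomposition $f=g-h$.

\begin{theorem}\label{ThmUpper}
Under Assumption SC, with probability at least $1-p$, Algorithm 1 outputs
an $(\eps,\gamma,\delta)$-second-order stationary point after at most
\[
\frac{6M\Delta}{\eps^2}
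+C\,d^{1/3}\,\frac{M^2}{\gamma^2}\Big(1+\frac{\Delta}{\gamma\delta^2}\Big)\ell^2
\]
iterations. Its batch size satisfies
$B\le Cd^2(M/\gamma)^4\big(1+\Delta/(M\delta^2)\big)\ell^3$.
\end{theorem}
\noindent The proof is given in Appendix~\ref{AppUpper}.

\paragraph{Comments:} The density $w$ constructed in the proof is a
truncated mixture of Gaussians centered at the output, each with
covariance at least $\sigma^2I$, where
$\sigma\ge c\gamma\delta/(M\ell\sqrt d)$. The certificate therefore
accounts for the kinks of $h$ at that scale, and does not merely select a
small region in which $h$ happens to be smooth.

The exponent arises from a trade-off, which is easiest to read when
$M,\gamma,\delta$ are of order one. If the averaged Hessians stay above
$-\lambda$, then multiplicative weights needs about $\lambda$ iterations.
An eigenvalue below $-\lambda$, seen at scale $\sigma\approx d^{-1/2}$,
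signals a change of slope of size $\lambda\sigma$. Since curvature is
bounded from \emph{above}, this yields a decrease of order $\lambda^2/d$,
and $d/\lambda^2$ such events give constant progress. The two counts
balance at $\lambda=d^{1/3}$.

The polynomial factor is caused entirely by $h$. If $h$ is also
$M$-smooth, one may take $\lambda=3M$ and
$\sigma^2=\gamma r^2/(75Md)$, and replace $d^{1/3}$ by $3$ in $K$. Kink
steps then never occur when the estimates are accurate, and the same
proof gives an iteration count polylogarithmic in $d$.

\subsection{A matching lower bound}

We now show that no method can improve this trade-off. Without loss of
generality, $x^0=0$.

\begin{theorem}\label{ThmLower}
There is a universal constant $c_0>0$ with the following property.
Suppose that $M\ge2\gamma$, $\eps\le2\gamma\delta$,
$\Delta\ge6000\gamma\delta^2$ and $d\ge2$. Consider any randomized
algorithm with a local oracle and batch size $B\ge1$, and set
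\[
T=\Big\lfloor c_0\Big(\frac{d}{\log(dB)}\Big)^{1/3}\Big\rfloor,\qquad
m=\min\Big\{\Big\lfloor\frac{\Delta}{6000\gamma\delta^2}\Big\rfloor,\,T^2\Big\}.
\]
\begin{enumerate}
\item[(a)] If the algorithm runs for fewer than $T$ iterations, then
there is an infinitely differentiable convex function $h$ such that
$f=\gamma\|\cdot\|^2-h$ satisfies Assumption SC, and the output is
$(\eps,\gamma,\delta)$-second-order stationary with probability at most
$1/10$.
\item[(b)] If it runs for fewer than $mT$ iterations, then the same
conclusion holds with a convex piecewise quadratic function $h$.
\end{enumerate}
\end{theorem}
\noindent The proof is given in Appendix~\ref{AppLower}.

\paragraph{Comments:} Part (a) lies within the twice differentiable
setting of the asymptotic result in~\cite{KW}, and it applies to cubic
regularization and to tensor methods of any order. It also applies to the
convex-concave procedure for the given decomposition, which is a
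subgradient step when $g=\gamma\|\cdot\|^2$. The proof shows that part
(a) survives two weakenings of Definition~\ref{DefSOSP}: the density $w$
may depend on the direction being tested, and the gradient may be
replaced by a convex combination of gradients over $\Ball(x,\delta)$. The
functions in part (b) are semi-algebraic, so the
Kurdyka--\L ojasiewicz property alone does not remove the obstruction.

The two theorems immediately give the following sharp rate.

\begin{corollary}\label{CorSharp}
Let $\gamma=M/2$, $\eps=M\delta$ and
$3000\le\Delta/(M\delta^2)\le d^{2/3}$, with $d$ large. Among algorithms
with batch size $d^4$, the optimal worst-case number of iterations for
finding an $(\eps,\gamma,\delta)$-second-order stationary point with
probability $9/10$ is
\[
\widetilde\Theta\Big(d^{1/3}\,\frac{M\Delta}{\eps^2}\Big).
\]
\end{corollary}

In this regime, the second-order guarantee costs a factor
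$\widetilde\Theta(d^{1/3})$ over the first-order bound of~\cite{KW}.

\section{Some illustrative consequences}

\subsection{Pointwise minima of smooth functions}

Suppose that $f=\min_if_i$ is bounded below, where the $f_i$ are finitely
many $M$-smooth functions. Examples include the $k$-means objective,
where $i$ ranges over cluster assignments, and trimmed regression with a
smooth loss, where $i$ ranges over subsets of the data. The function
$\frac M2\|\cdot\|^2-f$ is a maximum of convex functions, so Assumption
SC holds. The gradient of any minimizing $f_i$ serves as a subgradient.
Theorem~\ref{ThmUpper} thus applies, with no dependence on the number of
pieces or on the way they meet.

\subsection{Landscapes with a strict saddle property}

Escaping saddle points is most useful when all other critical points are
good~\cite{GHJY}. Call $f$ \emph{benign} if every point $x$ whose
subgradients all have norm at most $\eps$ is either a
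$(\gamma,\delta)$-strict saddle, or satisfies
$f(x)-f^*\le\frac1{10}(f(x^0)-f^*)$. For such functions, our bounds can
be stated in terms of function values alone.

\begin{corollary}\label{CorBenign}
Fix $M,\Delta,\eps,\gamma,\delta$ as in Theorem~\ref{ThmLower}, and
consider benign functions satisfying Assumption SC. With probability at
least $9/10$, Algorithm 1 closes at least $90\%$ of the initial
optimality gap in $\widetilde O(d^{1/3})$ iterations. For any algorithm
running fewer than $T$ iterations, there is such a function on which,
with probability at least $9/10$, it closes at most $10\%$ of the gap.
\end{corollary}
\noindent The proof is given in Appendix~\ref{AppBenign}.

\section{Discussion}

Subtracting an arbitrary convex function leaves the first-order
complexity of smooth optimization unchanged. We have shown that it does
change the second-order complexity, by a factor of $d^{1/3}$ in the
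number of iterations.

Two questions remain open. First, our bounds match in the number of
iterations, but not in the total number of queries. At fixed tolerances
they place the latter between $\widetilde\Omega(d^{1/3})$ and
$\widetilde O(d^{7/3})$. Second, the factor $(M/\gamma)^2$ in
Theorem~\ref{ThmUpper} has no counterpart in Theorem~\ref{ThmLower}, and
we do not expect it to be optimal.

\appendix

\section{Technical background}

\subsection{Consequences of Assumption SC}

As in~\cite{KW}, smoothness of $g$ and convexity of $h$ give
\begin{equation}\label{EqDescent}
f(y)\le f(x)+\ip{v}{y-x}+\tfrac M2\|y-x\|^2
\qquad\text{for all }v\in\partial f(x).
\end{equation}
Taking $y=x-v/M$ gives the first inequality below. Substituting it back
into~\eqref{EqDescent} gives the second:
\begin{equation}\label{EqGrowth}
\|v\|^2\le2M(f(x)-f^*),\qquad
\sqrt{f(y)-f^*}\le\sqrt{f(x)-f^*}+\sqrt{M/2}\,\|y-x\|.
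\end{equation}
In particular, $f$ grows at most quadratically and its subgradients grow
at most linearly.

\subsection{Gaussian averages}

Fix $x$. For $\Sigma\succ0$ and $Y\sim N(0,\Sigma)$, define
\[
F(\Sigma)=\E f(x+Y),\qquad
H(\Sigma)=\E\big[\nabla f(x+Y)(\Sigma^{-1}Y)^\top\big].
\]

\begin{lemma}\label{LemGauss}
\begin{enumerate}
\item[(a)] The matrix $H(\Sigma)$ is symmetric and $H(\Sigma)\preceq MI$.
For every $P\succeq0$,
\[
F(\Sigma+P)-F(\Sigma)=\frac12\int_0^1\ip{H(\Sigma+sP)}{P}\,ds\le\frac M2\tr P .
\]
\item[(b)] If $\Sigma\succeq\sigma^2I$, $\|v\|=1$ and $a\ge0$, then
\[
F\big(\Sigma+(a^2+2a\sigma)vv^\top\big)\le
F(\Sigma)+a\sigma\,v^\top H(\Sigma)v+\tfrac M2a^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Gaussian integration by parts, $H(\Sigma)$ is the Hessian of
$x\mapsto\E f(x+Y)$. It is at most $MI$ because $f-\frac M2\|\cdot\|^2$
is concave. The derivative of the Gaussian density with respect to its
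covariance is half its spatial Hessian, which gives the identity in (a).
The bounds~\eqref{EqGrowth} justify differentiation under the integral.

For (b), write $Y=Y'+\sigma\xi v$, where
$Y'\sim N(0,\Sigma-\sigma^2vv^\top)$ and $\xi\sim N(0,1)$ are
independent. Then $Y+a\xi v$ has covariance
$\Sigma+(a^2+2a\sigma)vv^\top$. By~\eqref{EqDescent},
\[
f(x+Y+a\xi v)\le f(x+Y)+a\xi\ip{\nabla f(x+Y)}{v}+\tfrac M2a^2\xi^2 .
\]
Take expectations and use $\E[\xi\mid Y]=\sigma v^\top\Sigma^{-1}Y$.
\end{proof}

\subsection{Standard inequalities}

We use the Golden--Thompson inequality
$\tr e^{A+A'}\le\tr(e^Ae^{A'})$ for symmetric matrices. We also use the
bound $\Pr(|\ip{e}{v}|>\beta\|v\|)\le2e^{-D\beta^2/2}$ for $e$ uniform on
the unit sphere of $\R^D$. Finally, we use Bernstein's inequality in a
Hilbert space~\cite{Pin}. If $X_1,\dots,X_B$ are independent copies of
$X$, and $(\E\|X\|^q)^{1/q}\le qV'$ for all integers $q\ge2$, then
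\begin{equation}\label{EqBern}
\Pr\Big(\Big\|\frac1B\sum_iX_i-\E X\Big\|>\zeta\Big)\le2e^{-cB\zeta^2/V'^2}
\qquad\text{for }0<\zeta\le V'.
\end{equation}

\section{Proof of Theorem~\ref{ThmUpper}}\label{AppUpper}

Consider one execution of Step 2 at a point $x$ with
$f(x)-f^*\le2\Delta$. Our choice of parameters gives
\begin{equation}\label{EqParam}
\lambda\sigma=Ma,\qquad\sigma\le a,\qquad
d\sigma^2=\frac{4r^2d^{1/3}}{K}\le\frac{\gamma r^2}{75M},\qquad
\frac{\log d}{\eta}\le\frac{\gamma K}{4}.
\end{equation}
Each step adds at most $\tau+3a^2=13\tau$ to the trace. Hence every
covariance used by the algorithm satisfies
\begin{equation}\label{EqCov}
\Sigma\succeq\sigma^2I,\qquad\tr\Sigma\le14r^2 .
\end{equation}
Given the past, the matrix $X$ in~\eqref{EqX} has mean
\[
H_k:=\int_0^1H(\Sigma_k+s\tau P_k)\,ds .
\]
By~\eqref{EqGrowth}, we have
$\|\nabla f(x+Y)\|\le2\sqrt{M\Delta}+M\|Y\|$. The Cauchy--Schwarz
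inequality, Gaussian moment bounds and~\eqref{EqCov} then give
\begin{equation}\label{EqMom}
(\E\|X\|_F^q)^{1/q}\le CqV\qquad\text{for all }q\ge2.
\end{equation}
We call the execution \emph{accurate} if $\|\Hh_k-H_k\|\le\gamma/8$ for
all $k$. The next two lemmas cover the two outcomes of the test in
Step 3. They are proved in Appendices~\ref{AppDescent}
and~\ref{AppCert}.

\begin{lemma}\label{LemDescent}
If the execution is accurate and the test fails, then
$F(\Sigma_K)\le f(x)-\gamma r^2/10$.
\end{lemma}

\begin{lemma}\label{LemCert}
If the execution is accurate and the test succeeds, then
$\nabla^2f[w]\succeq-\gamma I$ for some Lipschitz probability density $w$
supported in $\Ball(x,\delta)$.
\end{lemma}

\paragraph{Counting iterations:} By~\eqref{EqGrowth}, the random initial
point has gap at most $(5/4)^2\Delta\le2\Delta$. Say that a \emph{fault}
occurs if $\|\Hh_k-H_k\|>\gamma/8$ at some step, or if a replacement in
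Step 3 fails to decrease $f$ by $\gamma r^2/20$. Until the first fault,
the values $f(x)$ decrease. By~\eqref{EqDescent}, each update in Step 1
gains at least $3\eps^2/(8M)$, so there are at most $6M\Delta/\eps^2$ of
them. There are at most $J:=1+40\Delta/(\gamma r^2)$ passes through Steps
1--3, and each uses at most $K+2$ further iterations. In the absence of
faults, this gives the claimed iteration bound. The bound on $B$ follows
by substituting the parameters.

\paragraph{Probability of a fault:} Condition on a history without
faults. By~\eqref{EqBern} and~\eqref{EqMom}, the next estimate is
inaccurate with probability at most $2e^{-cc_2\ell}$. In Step 3, apply
Markov's inequality to the non-negative variable $f(x+Y)-f^*$. By
Lemma~\ref{LemDescent}, each draw decreases $f$ by $\gamma r^2/20$ with
probability at least $\gamma r^2/(40\Delta)$. Since
$B\ge c_2\ell\Delta/(\gamma r^2)$, all draws fail with probability at
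most $e^{-c_2\ell/40}$. There are at most $(K+1)J\le Cc_1e^{C\ell}$
opportunities for a first fault, and $p\ge e^{-\ell}$. If $c_2$ is large
enough in terms of $c_1$, then a fault occurs with probability at most
$p$.

\paragraph{Stationarity of the output:} Lemma~\ref{LemCert} gives the
second-order condition, and Step 1 gives $\|\nabla f(x)\|\le\eps$. It
remains to show that this is almost surely the only subgradient at the
output. We adapt the injectivity argument of~\cite{KW}. By monotonicity
of $\partial h$, the map $G(x)=x-\frac1{2M}\nabla f(x)$ satisfies
\[
\ip{G(x)-G(y)}{x-y}\ge\tfrac12\|x-y\|^2 .
\]
Thus $G$ has a $2$-Lipschitz inverse on its range, and preimages of null
sets under $G$ are null. The convex function $h$ is differentiable off a
null set. Hence the points whose forward orbit under $G$ meets a point of
non-differentiability form a null set. Almost surely, no execution of
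Step 1 starts in that set. \qed

\subsection{Proof of Lemma~\ref{LemDescent}}\label{AppDescent}

\paragraph{Kink steps:} Fix $s\in[0,1]$. We pass from $\Sigma_k$ to
$\Sigma_{k+1}$ by first adding $s\tau P_k$, then the rank-one term, and
then $(1-s)\tau P_k$. Applying parts (a), (b) and (a) of
Lemma~\ref{LemGauss} in turn gives
\[
F(\Sigma_{k+1})-F(\Sigma_k)\le
\tfrac M2\tau+a\sigma\,v^\top H(\Sigma_k+s\tau P_k)v+\tfrac M2a^2 .
\]
Integrate over $s$. Accuracy gives
$v^\top H_kv\le-\lambda+\gamma/8\le-\frac78\lambda$. Since
$\lambda\sigma=Ma$ and $a^2=4\tau$, we obtain
\begin{equation}\label{EqKink}
F(\Sigma_{k+1})-F(\Sigma_k)\le\tfrac M2\tau-\tfrac38Ma^2=-M\tau .
\end{equation}

\paragraph{Regular steps:} In this paragraph, sums run over the $\nu$
regular steps. For such a step, Lemma~\ref{LemGauss}(a) gives
$F(\Sigma_{k+1})-F(\Sigma_k)=\frac\tau2\ip{H_k}{P_k}$. Set
$\Gamma_k=2MI-\Hh_k$ and $\theta=3\eta\lambda=\gamma/(24M)$. We have
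$0\preceq\Gamma_k\preceq3\lambda I$, and therefore
$e^{\eta\Gamma_k}\preceq I+\eta(1+\theta)\Gamma_k$. The matrix $P_k$ is
proportional to $\exp(\eta\sum_{j<k}\Gamma_j)$. By the Golden--Thompson
inequality, step $k$ multiplies the trace of this exponential by at most
$1+\eta(1+\theta)\ip{\Gamma_k}{P_k}$. The initial trace is $d$, so
\[
\lambda_{\max}\Big(\sum_k\Gamma_k\Big)\le
\frac{\log d}{\eta}+(1+\theta)\sum_k\ip{\Gamma_k}{P_k}.
\]
Since the test fails, the left side is at least
$\nu(2M+\frac34\gamma)$; this also holds when $\nu=0$. Using
$\theta(2M+\frac34\gamma)\le\gamma/8$ and~\eqref{EqParam}, we find that
\[
\sum_k\ip{\Gamma_k}{P_k}\ge\nu\big(2M+\tfrac58\gamma\big)-\tfrac14\gamma K .
\]
Since $\tr P_k=1$, accuracy now yields
\begin{equation}\label{EqReg}
\sum_k\ip{H_k}{P_k}\le-\tfrac12\gamma\nu+\tfrac14\gamma K .
\end{equation}

\paragraph{Total decrease:} By~\eqref{EqDescent} and~\eqref{EqParam}, we
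have $F(\Sigma_0)\le f(x)+\frac M2d\sigma^2\le f(x)+\gamma r^2/150$.
Together with~\eqref{EqKink}, \eqref{EqReg}, $M\ge\gamma$ and
$K\tau=r^2$, this gives
\[
F(\Sigma_K)-f(x)\le\frac{\gamma r^2}{150}-M\tau(K-\nu)
-\frac{\gamma\tau\nu}4+\frac{\gamma r^2}8
\le\gamma r^2\Big(\frac1{150}-\frac14+\frac18\Big)\le-\frac{\gamma r^2}{10}.
\]
\qed

\subsection{Proof of Lemma~\ref{LemCert}}\label{AppCert}

Choose a regular step $k$ uniformly at random, and then draw $(s,Y)$ and
form $X$ as in~\eqref{EqX}. Let $w_0$ be the density of $x+Y$. Accuracy
and the test give $\E X\succeq-\frac78\gamma I$. It remains to truncate
$w_0$. Let
\[
\chi(y)=\min\big\{1,\,(2-2\|y-x\|/\delta)_+\big\},\qquad
\pi=\Pr(\|Y\|>\delta/2).
\]
A centered Gaussian vector with covariance $\Sigma$ satisfies
$\E\exp(\|Y\|^2/(4\tr\Sigma))\le\sqrt2$, by Jensen's inequality over its
eigendirections. Hence~\eqref{EqCov} gives $\pi\le2e^{-c_1\ell/224}$. By
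the product rule,
\[
-\int\nabla f\,\nabla(\chi w_0)^\top-\E X
=\E\big[(\chi(x+Y)-1)X\big]-\E\big[\nabla f(x+Y)\nabla\chi(x+Y)^\top\big].
\]
Both integrands on the right vanish when $\|Y\|<\delta/2$, and
$\|\nabla\chi\|\le2/\delta\le2/\sigma$. By the Cauchy--Schwarz inequality
and the moment bounds above, the right side has norm at most
$CV\sqrt\pi$. Our parameters satisfy $V/\gamma\le C\sqrt{c_1}\,e^{3\ell}$.
For $c_1$ large, we therefore have $CV\sqrt\pi\le\gamma/20$ and
$\pi\le1/20$. The density $w=\chi w_0/\int\chi w_0$ is Lipschitz and
supported in $\Ball(x,\delta)$, and
\[
\nabla^2f[w]\succeq-\tfrac{20}{19}\big(\tfrac78+\tfrac1{20}\big)\gamma I
\succeq-\gamma I .
\]
\qed

\section{Proof of Theorem~\ref{ThmLower}}\label{AppLower}

We may assume that $T\ge1$. It suffices to treat the normalized case
\[
f=\tfrac12\|\cdot\|^2-h,\qquad\gamma=\tfrac12,\qquad
\eps=\delta=\tfrac18,\qquad f(0)-f^*\le44m .
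\]
Indeed, for general parameters, pass to the function
$x\mapsto128\gamma\delta^2f(x/(8\delta))$. Its quadratic part is
$\gamma\|x\|^2$, the radius $1/8$ becomes $\delta$, the gradient
threshold $1/8$ becomes $2\gamma\delta$, and the gap is at most
$5632\,m\gamma\delta^2\le\Delta$.

\subsection{A convex chain with a hidden curved direction}

For $b>0$, let $\psi_b$ be the Huber function, equal to $t^2/2$ for
$|t|\le b$ and to $b|t|-b^2/2$ otherwise. Set $z=T^{-3/2}/8$. For
$(y,t)\in\R^T\times\R$ and $i=0,\dots,T$, define
\[
q_i(y,t)=8T\sum_{j\le i}\Big(\psi_z(y_j)-\frac{z^2}8\Big)+
\begin{cases}4T\psi_z(y_{i+1})&\text{if }i<T,\\
4\psi_2(t)&\text{if }i=T.\end{cases}
\]
Let $Q_k=\max_{i\le k}q_i$ and $Q=Q_T$. For $k<T$, the function $Q_k$
depends only on $y_1,\dots,y_{k+1}$. Let $u$ be the unit vector whose
$y$-coordinates all equal $1/\sqrt{2T}$ and whose $t$-coordinate is
$1/\sqrt2$.

\begin{lemma}\label{LemChain}
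\begin{enumerate}
\item[(a)] Each $q_i$ is convex and continuously differentiable, with
$\|\nabla_yq_i\|\le1$. The function $Q$ is $9$-Lipschitz, and
$0\le Q\le\|y\|+4\psi_2(t)\le\|y\|+8|t|$.
\item[(b)] On $\{|t|<2\}$, the function $Q-\ip{u}{\cdot}^2$ is convex
along every segment parallel to $u$.
\item[(c)] If $|t|\le z/3$ and $|y_j|\le z/3$ for all $j>k$, then
$Q=Q_k$ at $(y,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each partial derivative of $q_i$ in $y$ has magnitude at most
$8Tz=T^{-1/2}$. Also $q_i(0,0)\le0$ and $q_0\ge0$. This proves (a). For
$i<T$, we have
\begin{equation}\label{EqDiff}
q_{i+1}-q_i=4T\Big(\psi_z(y_{i+1})-\frac{z^2}4\Big)+
\begin{cases}4T\psi_z(y_{i+2})&\text{if }i+1<T,\\
4\psi_2(t)&\text{if }i+1=T.\end{cases}
\end{equation}
Suppose that $q_i$ attains the maximum at a point, with $i<T$.
Then~\eqref{EqDiff} forces $\psi_z(y_{i+1})\le z^2/4$, so $|y_{i+1}|<z$.
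Near that point, the second derivative of $q_i$ along $u$ is therefore at
least $4T/(2T)=2$. The same bound holds for $q_T$ whenever $|t|<2$.
Locally, $Q$ is the maximum of the pieces that are active at the point,
and (b) follows. Under the conditions of (c), the
difference~\eqref{EqDiff} is at most
$4Tz^2(\frac1{18}-\frac14+\frac1{18})<0$ for every $i\ge k$.
\end{proof}

\subsection{Hiding the coordinates}

Let $E=(e_1,\dots,e_n)$ be orthonormal vectors in $\R^d$, with
$n\le2T^3$. Let $\Pi_k$ be the projection onto the orthogonal complement
of $e_1,\dots,e_k$. Set $\beta=z/1200$, and call a point $x$
\emph{$k$-blind} if
\[
|\ip{e_j}{x}|\le\beta\|\Pi_kx\|\qquad\text{for all }j>k .
\]

\begin{lemma}\label{LemHide}
Let $R<n$. Suppose that each $E$ is assigned functions $h_E$ and
$h_E^{[0]},\dots,h_E^{[R]}$, such that $h_E^{[k]}$ depends on $E$ only
through $e_1,\dots,e_{k+1}$, and agrees with $h_E$ near every $k$-blind
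point. Then for every randomized algorithm with $R$ iterations, there is
an $E$ such that its output on $\frac12\|\cdot\|^2-h_E$ is $R$-blind with
probability at least $9/10$.
\end{lemma}

\begin{proof}
Fix the randomness of the algorithm and draw $E$ uniformly. Consider the
simulated run in which iteration $k+1$ is answered using $h_E^{[k]}$, and
regard the output as a query in iteration $R+1$. By induction, the
queries of iteration $k+1$ depend only on $e_1,\dots,e_k$. Given these
vectors, each later $e_j$ is uniform on the unit sphere of their
orthogonal complement. For $c_0$ small, we have $n\le d/2$, so this
complement has dimension at least $d/2$.

By a union bound, outside an event of probability
$2n^2Be^{-\beta^2d/4}$, every query of iteration $k+1$ is $k$-blind for
every $k\le R$. Since $\beta^2d\ge\log(dB)/(9600^2c_0^3)$, this
probability is at most $1/10$ for $c_0$ small. Outside that event, the
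simulated and true runs coincide, by induction on $k$. Averaging over the
randomness of the algorithm and choosing a suitable $E$ finishes the
proof.
\end{proof}

\subsection{Proof of part (a)}\label{AppPartA}

Take $n=T+1$, with coordinates $y_j=\ip{e_j}{x}$ and
$t=\ip{e_{T+1}}{x}$. Define
\[
h_0(x)=\max\big\{Q(y,t),\ \tfrac14\|x\|^2-36\big\}.
\]
The first term is the maximum when $\|x\|\le12$, and the second is the
maximum when $\|x\|\ge40$. Let $h$ be the convolution of $h_0$ with an
infinitely differentiable, radially symmetric probability density
supported in $\Ball(0,\varrho)$, where $\varrho=z/12\le1/96$. Then $h$ is
convex and infinitely differentiable, and
\[
h_0(x)\le h(x)\le\max\big\{\|y\|+4\psi_2(t)+9\varrho,\
\tfrac14(\|x\|+\varrho)^2-36\big\}.
\]
Since $t^2/2-4\psi_2(t)\ge-24$, it follows that
\begin{equation}\label{EqValues}
f^*\ge-25\qquad\text{and}\qquad-\tfrac1{10}\le f(0)\le0 .
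\end{equation}

For $k<T$, define $h^{[k]}$ in the same way, with $Q_k$ in place of $Q$.
Let $x$ be $k$-blind. If $\|x\|>41$, then the quadratic term dominates on
a neighborhood of $\Ball(x,\varrho)$. If $\|x\|\le41$, then the
coordinates of $x$ with index above $k$ have magnitude less than $z/4$,
so Lemma~\ref{LemChain}(c) applies on such a neighborhood. In both cases
$h=h^{[k]}$ near $x$. By Lemma~\ref{LemHide}, for a suitable $E$, the
output is $R$-blind with probability at least $9/10$, where $R<T$ is the
number of iterations.

At every point, $\|\nabla h(x)\|\le\max\{9,(\|x\|+\varrho)/2\}$.
Consequently, if $\|\nabla f(x)\|\le1/8$, then $\|x\|\le10$. The same
conclusion holds if some convex combination of gradients over
$\Ball(x,1/8)$ has norm at most $1/8$. If $x$ is also $R$-blind, then
$|t|\le10\beta\le1$. Finally, if $\|x\|\le10$ and $|t|\le1$, then
$h_0=Q$ and $|t|<2$ throughout $\Ball(x,1/8+\varrho)$. The property in
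Lemma~\ref{LemChain}(b) is preserved by convolution, so
\begin{equation}\label{EqSaddle}
\|x\|\le10\ \text{ and }\ |t|\le1\quad\Longrightarrow\quad
u^\top\nabla^2f\,u\le-1\ \text{ on }\Ball(x,1/8).
\end{equation}
Thus an $R$-blind point either has a large gradient or is a strict
saddle. \qed

\subsection{Proof of part (b)}

We place $m$ chains in series. Take $n=m(T+1)\le2T^3$, and list the
coordinates $\ip{e_j}{x}$ in order as $(y^1,t_1,\dots,y^m,t_m)$, with
$y^l\in\R^T$. For $j=0,\dots,m-1$, set
\[
A_j=\sum_{l\le j}(8|t_l|-5),\qquad
D_j^2=\|x\|^2+\sum_{l\le j}(64-16|t_l|).
\]
A \emph{$j$-center} is a point with $t_l=\pm8$ for $l\le j$ and no
component in any other direction. Thus $D_j$ is the distance from $x$ to
the nearest $j$-center. Define the convex functions
\begin{align*}
U_j&=A_j+Q(y^{j+1},t_{j+1}),\\
W_j&=A_j+\tfrac1{32}D_j^2-1
=\tfrac1{32}\|x\|^2-1+\sum_{l\le j}\big(\tfrac{15}2|t_l|-3\big),\\
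W&=\tfrac14\|x\|^2-26m,
\end{align*}
and let $h$ be the maximum of all of them. Each $U_j$ and each $W_j$ is
at most $\frac1{32}\|x\|^2+9\sqrt m\,\|x\|$. Hence $f^*\ge-44m$, while
$f(0)=0$. The same bound shows that $W$ is the only active piece when
$\|x\|\ge45\sqrt m$.

\paragraph{Blind points:} Let $k=j(T+1)+i<n$, with $0\le i\le T$. Define
\[
h^{[k]}=\max\big\{U_0,\dots,U_{j-1},\ A_j+Q_i(y^{j+1},t_{j+1}),\
W_0,\dots,W_j,\ W\big\}.
\]
This function depends only on $e_1,\dots,e_{k+1}$, and $h^{[k]}\le h$. We
claim that $h=h^{[k]}$ near every $k$-blind point $x$. This is clear if
$\|x\|\ge45\sqrt m$. Otherwise, since $m\le T^2$,
\begin{equation}\label{EqSmallT}
|t_l|\le45\sqrt m\,\beta<\tfrac18\qquad\text{for all }l>j .
\end{equation}
For $l>j$, we then have $W_l<W_j$, $A_l\le A_j-4$ and $D_l\ge D_j$. There
are two cases.
\begin{itemize}
\item Suppose that $\|\Pi_kx\|\ge300$. For $l\ge j$, we have
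$D_l\ge D_j\ge\|\Pi_kx\|\ge300$, and so
$Q(y^{l+1},t_{l+1})\le9D_l<\frac1{32}D_l^2-1$. Hence $U_l<W_l$.
\item Suppose that $\|\Pi_kx\|<300$. Then all coordinates with index
above $k$ have magnitude less than $z/4$. By Lemma~\ref{LemChain}(c), or
trivially if $i=T$, we have $U_j=A_j+Q_i$ near $x$. For $l>j$, we have
$U_l\le A_l+(\sqrt T+8)z/4<A_j\le U_j$.
\end{itemize}
This proves the claim. By Lemma~\ref{LemHide}, it remains to show that an
$R$-blind point with $R<n$ is never second-order stationary.

\paragraph{Points with small subgradients:} Let $x$ be $R$-blind, and
suppose that all its subgradients have norm at most $1/8$. Writing
$|t_l|=\max\{t_l,-t_l\}$ expresses $h$ as a maximum of differentiable
convex functions. The gradient of each active one belongs to
$\partial h(x)$.

If $W$ were active, then $\|x\|\le1/4$, and so $W<0\le U_0$, a
contradiction. If $W_j$ were active, then $\frac{15}{16}(x-b)$ would be a
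subgradient of $f$ for some $j$-center $b$. This would give $D_j<1$, and
so $W_j<A_j\le U_j$, again a contradiction. Hence some $U_j$ is active.
For some $j$-center $b$ and some piece $q_i$ of block $j+1$, we then have
\begin{equation}\label{EqStat}
\|x-b-\nabla q_i\|\le\tfrac18 .
\end{equation}
In particular, $\|y^{j+1}\|\le9/8$.

Consider the coordinate $t=t_{j+1}$. If $i<T$, then $|t|\le1/8$. If
$i=T$, then $|t-4\psi_2'(t)|\le1/8$, so either $|t|\le1/24$ or
$|t|\ge7$. The latter is impossible. For $j+1=m$, it
contradicts~\eqref{EqSmallT}, which applies to $t_m$ at every $R$-blind
point of norm less than $45\sqrt m$. For $j+1<m$, it gives
\[
U_j\le A_j+\tfrac98+8|t|-8<A_{j+1}\le U_{j+1},
\]
although $U_j$ is active.

\paragraph{These points are strict saddles:} By~\eqref{EqStat} and the
preceding paragraph, every point of $\Ball(x,1/8)$ lies within distance
$2$ of $b$, and satisfies
\[
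|t_l|\ge7\ \ (l\le j),\qquad|t_l|\le\tfrac14\ \ (l>j),\qquad
\|y^l\|\le\tfrac14\ \ (l\ne j+1).
\]
On this ball, both $A_l$ and $W_l$ increase in $l$ up to $l=j$ and
decrease afterwards. Therefore
\begin{align*}
U_l&\le A_l+\tfrac14+8|t_{l+1}|-8\le A_{l+1}\le A_j&&\text{for }l<j,\\
U_l&\le A_l+\tfrac14+2\le A_j&&\text{for }l>j,\\
W_l&\le W_j\le A_j+\tfrac4{32}-1\le A_j&&\text{for all }l,\\
W&\le\tfrac14(8\sqrt m+2)^2-26m<0\le A_j .
\end{align*}
Since $A_j\le U_j$, we conclude that $h=U_j$ on the whole ball. The term
$A_j$ does not depend on block $j+1$. Applying Lemma~\ref{LemChain}(b) in
that block shows that $f+\frac12\ip{u}{\cdot}^2$ is concave along $u$ on
the ball. Thus $x$ is a $(\frac12,\frac18)$-strict saddle. \qed

\section{Proof of Corollary~\ref{CorBenign}}\label{AppBenign}

The first claim follows from Theorem~\ref{ThmUpper}, since a second-order
stationary point is not a strict saddle. For the second claim, we use the
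normalized function of Appendix~\ref{AppPartA}. Since $T^2z^2\le1/64$,
the definition of the pieces gives
\begin{equation}\label{EqLast}
q_T\ge4\psi_2(t)-\tfrac1{64},\qquad
q_T-q_i\ge4\psi_2(t)-\tfrac1{64}\quad\text{for }i<T .
\end{equation}
Evaluating at $8e_{T+1}$ gives $f^*\le-23$. By~\eqref{EqValues}, the
initial gap is therefore at least $22$.

\paragraph{The function is benign:} Suppose that
$\|\nabla f(x)\|\le1/8$, so that $\|x\|\le10$. If $|t|\le1$, then $x$ is
a strict saddle by~\eqref{EqSaddle}. If $|t|>1$, then~\eqref{EqLast}
shows that $h_0=q_T$ near $\Ball(x,\varrho)$. Hence
$|t-4\psi_2'(t)|\le\frac18+4\varrho\le\frac16$, which forces
$\big||t|-8\big|\le\frac16$. The component of $x$ orthogonal to
$e_{T+1}$ has norm at most $9/8$. It follows that
\[
f(x)\le\tfrac12\big(\tfrac98\big)^2+\tfrac12(|t|-8)^2-24+\tfrac1{64}
\le-23\le f^*+2 .
\]
The remaining gap is thus at most one tenth of the initial gap.

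\paragraph{Blind points make little progress:} At an $R$-blind point with
$R<T$, we have $h=h^{[R]}$. Since $Q_R\le\|y\|$, this gives
$f(x)\ge-\frac12-\varrho\ge f(0)-1$. Such a point closes less than one
tenth of the initial gap. By Lemma~\ref{LemHide}, for a suitable $E$, the
output is such a point with probability at least $9/10$. \qed

\end{document}
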